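# The Condition Number of the Solution in Uncertainty Quantification Is a Hilbert Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly convex problem with an uncertain parameter $\theta\in\Theta\subset\mathbb R^d$ has two condition numbers: the usual ratio $\kappa$, and the number $\kappa_\varepsilon$ of basis functions needed to represent the optimum $x^*(\theta)$ to accuracy $\varepsilon$. We determine how large the second can be in terms of the first, for the best basis, when the objective is quadratic in $x$ and affine in $\theta$. For every convex body $\Theta$ and all $\varepsilon\le\kappa^{-C}$, the answer is $\mathcal V\log^d(1/\varepsilon)$ up to constants depending only on $d$. Here $\mathcal V$ is the volume of $\Theta$ in the Hilbert metric of a slightly larger body. It has order $\log^d\kappa$ for a box, but order $\kappa^{(d-1)/2}$ for an ellipsoid with $d\ge2$. For polytopes we also find the leading constant, which is proportional to the number of flags. One basis attains the optimal order for all problems, and the lower bounds hold even for bases tailored to the problem.

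## 1. Introduction

Let $\theta$ be uniformly distributed on a convex body $\Theta\subset\mathbb R^d$, and consider the family of problems
$$x^*(\theta)=\arg\min_{x\in\mathbb R^n}f(x,\theta),\qquad f(x,\theta)=\tfrac12x^TA(\theta)x-b(\theta)^Tx,\tag{1.1}$$
where $A$ and $b$ are affine in $\theta$.

**Example 1.1.** In a mean–variance portfolio problem with a factor model, the covariance matrix is $\Sigma_0+\sum_j\theta_j\Sigma_j$, and the factor variances $\theta_j$ are uncertain. The modeller may confine them to a box, or to a confidence ellipsoid. Either choice gives a problem of the form (1.1).

McMeel and Parpas [10] compute an expansion $x^*=\sum_iu_iB_i$ by first-order methods, in a given orthonormal basis. Their analysis involves the condition number $\kappa=L/\mu$ of the objective. It also involves the *$\varepsilon$-condition number of the solution*, $\kappa_\varepsilon$, the number of terms needed for accuracy $\varepsilon$. We ask:

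> How large can $\kappa_\varepsilon$ be in terms of $\kappa$, if the basis is chosen as well as possible?

Some structure in $\theta$ is needed, since any function can be the optimum of a problem with $\kappa=1$. Affine dependence is the standard assumption. Under it, the answer turns out to depend strongly on the shape of $\Theta$.

### 1.1 Our Contributions

We define a volume $\mathcal V=\mathcal V(\Theta,\kappa)$ in (2.3) and prove the following.

- *The optimal order for every convex body.* In the best basis, the worst case of $\kappa_\varepsilon$ has order $\mathcal V\log^d(1/\varepsilon)$ for all $\varepsilon\le\kappa^{-C}$ (Theorems 3.3 and 4.3). The constants depend only on $d$.
- *The leading constant for polytopes.* As $\varepsilon\to0$ and then $\kappa\to\infty$, this worst case is
$$(1+o(1))\,\frac{\operatorname{Fl}(\Theta)}{(d!)^2}\binom{2d}{d}\left(\frac{\log\kappa\,\log(1/\varepsilon)}{2\pi^2}\right)^d,$$
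where $\operatorname{Fl}(\Theta)$ counts the flags, that is, the chains vertex $\subset$ edge $\subset\dots\subset$ facet (Theorem 5.4).
- *The effect of shape and basis.* For $d\ge2$, the factor multiplying $\log^d(1/\varepsilon)$ has order $\log^d\kappa$ for a box and $\kappa^{(d-1)/2}$ for an ellipsoid. For polynomials ordered by degree it is at least of order $\kappa^{d/2}$ on every body (Section 6).

### 1.2 Previous Work

Bounds of the form $O(\log^d(1/\varepsilon))$ are standard for affine parametric equations [2, 6, 11, 12]. They come from global polynomial expansions, whose constants deteriorate like a power of $\kappa$. Dong, Grigas and Gupta [7] use such a bound for analytic solution paths with $d=1$.

For $d=1$, logarithmic dependence on $\kappa$ is known from Maday, Patera and Turinici [9], and the constant $\pi^2$ is that of Zolotarev's problem [4]. In several variables, Cohen, Dahmen, Dolbeault and Somacal [5] use dyadic boxes for high-contrast diffusion. Our Section 3 extends this grading from boxes to all convex bodies. To our knowledge, the matching lower bounds for $d\ge2$, the dependence on shape and the constant for polytopes are new.

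For the unit ball of $H^\infty$ on a fixed domain, width asymptotics are given by a Monge–Ampère capacity, through work of Zakharyuta and Nivoche; see [3]. That theory does not give estimates uniform in $\kappa$, and we do not use it.

Several of our tools are borrowed. The link between Macbeath regions and Hilbert balls appears in [1, 15], and the flag formula for Hilbert volumes is due to Vernicos and Walsh [15]. Counting dimensions by phase-space volume goes back to Weyl and Landau [8]. The maximal-volume and Auerbach arguments below are standard in the theory of widths.

### 1.3 Outline

Section 2 defines the condition numbers and the volume. Section 3 constructs the basis, Section 4 proves the lower bounds, and Section 5 identifies the constant for polytopes. Section 6 gives examples and Section 7 concludes. Two geometric lemmas are proved in the appendix.

## 2. Preliminaries

Throughout, $\kappa\ge2$, $\delta=1/(\kappa-1)$ and $\lambda=\log(1/\varepsilon)$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|\cdot\|$ for the norm of $L^2(\Theta)$. Constants $c,C>0$ depend only on $d$.

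All our statements are affine invariant, so we assume that $\Theta$ has volume one and centroid $0$. Then $-\Theta\subset d\,\Theta$.

### 2.1 Condition numbers

**Definition 2.1.** The class $\mathcal Q_\kappa$ consists of the problems (1.1), in any dimension $n$, with $A$ symmetric, $I\preceq A(\theta)\preceq\kappa I$ and $|b(\theta)|\le1$ on $\Theta$.

**Definition 2.2.** Given an ordered orthonormal basis $B$ of $L^2(\Theta)$, let $P_m$ project componentwise onto its first $m$ elements. As in [10], $\kappa_\varepsilon(f,B)$ is the least $m$ with $\|x^*-P_mx^*\|<\varepsilon$. We set
$$\underline\kappa_\varepsilon=\sup_{f\in\mathcal Q_\kappa}\inf_B\kappa_\varepsilon(f,B),\qquad \overline\kappa_\varepsilon=\inf_B\sup_{f\in\mathcal Q_\kappa}\kappa_\varepsilon(f,B).$$

The basis may depend on the problem in $\underline\kappa_\varepsilon$, and is fixed in advance in $\overline\kappa_\varepsilon$. Hence $\underline\kappa_\varepsilon\le\overline\kappa_\varepsilon$.

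### 2.2 The Hilbert volume

Define
$$\Omega=\Big\{\frac{\kappa\theta-\theta'}{\kappa-1}:\theta,\theta'\in\Theta\Big\}=\Theta+\delta(\Theta-\Theta),$$
so that
$$(1+\delta)\Theta\subset\Omega\subset(1+(d+1)\delta)\Theta.\tag{2.1}$$
Call a non-zero affine function $\ell$ *admissible* if $\ell\ge0$ on $\Omega$. Evaluating at $(\kappa\theta-\theta')/(\kappa-1)$ shows that, for $f\in\mathcal Q_\kappa$ and admissible $\ell$,
$$A\succeq0\ \text{ on }\Omega,\qquad 0<\max_\Theta\ell\le\kappa\min_\Theta\ell.\tag{2.2}$$

For $\theta\in\operatorname{int}\Omega$, put
$$K_\theta=\{\nabla\ell/\ell(\theta):\ell\text{ admissible}\},\qquad D_\theta=K_\theta-K_\theta.$$
The set $K_\theta$ is the polar of $\theta-\Omega$, so it is a convex body with $0$ in its interior. For $E\subset\Theta$, define
$$\mathcal V(E)=\frac1{(2\pi^2)^d}\int_E\operatorname{vol}(D_\theta)\,d\theta,\qquad \mathcal V=\mathcal V(\Theta).\tag{2.3}$$
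The norm $h_\theta(v)=\max_{\xi\in D_\theta}\xi\cdot v$ is the Finsler norm of the Hilbert metric of $\Omega$, without the customary factor $1/2$. Thus $\mathcal V$ is a multiple of its Holmes–Thompson volume.

We will need this metric along chords. For $v\neq0$, the point $\theta+zv$ lies in $\Omega$ exactly when $-1/\alpha\le z\le1/\beta$, where $\alpha,\beta>0$ and $\alpha+\beta=h_\theta(v)$. Put $w=\log\frac{1+\alpha z}{1-\beta z}$. The Hilbert distance from $\theta$ to $\theta+zv$ is $|w|$. An affine function $F$ with values $F_-,F_+$ at the ends of the chord satisfies
$$F(\theta+zv)=\frac{\alpha F_-+\beta e^wF_+}{\alpha+\beta e^w}.\tag{2.4}$$
In particular, an admissible function changes by a factor of at most $e^R$ over Hilbert distance $R$.

## 3. Basis Construction

### 3.1 Two Local Properties

Our cells are built from the Macbeath regions $M_\theta=\{v:\theta\pm v\in\Omega\}$. For $\theta\in\Theta$ we have $M_\theta\supset\delta(\Theta-\Theta)$, so $\operatorname{vol}M_\theta\ge\kappa^{-d}$.

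Equivalently, $v\in M_\theta$ when $|\nabla\ell\cdot v|\le\ell(\theta)$ for all admissible $\ell$. So if $\theta'\in\theta+tM_\theta$ with $t<1$, then
$$1-t\le\frac{\ell(\theta')}{\ell(\theta)}\le1+t,\qquad(1-t)M_\theta\subset M_{\theta'}\subset(1+t)M_\theta.\tag{3.1}$$

**Lemma 3.1.** For every non-empty $E\subset\Theta$ there are $\theta_1,\dots,\theta_N\in E$ with the following properties, where $M_i=M_{\theta_i}$.

1. The cells $\Theta_i=\Theta\cap(\theta_i+\frac12M_i)$ cover $E$, and $\mathcal V(\Theta_i)\le C$.
2. The cores $Y_i=\Theta\cap(\theta_i+\frac16M_i)$ are disjoint, and $\mathcal V(Y_i)\ge c$.
3. Each $Y_i$ contains a translate $y_i+c_0M_i$, where $c_0=1/(6(d+2)^2)$.

In particular $N\le C\kappa^d$, and $c\mathcal V\le N\le C\mathcal V$ when $E=\Theta$.

The proof is in the appendix.

**Lemma 3.2.** For $f\in\mathcal Q_\kappa$ and $k\ge1$, the optimum $x^*$ is within $2^{1-k}$ of a polynomial of degree at most $k$, uniformly on each cell $\Theta_i$.

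*Proof.* Write $A_i=A(\theta_i)$ and $A(\theta_i+v)=A_i^{1/2}(I+S(v))A_i^{1/2}$, where $S$ is linear in $v$. For $v\in M_i$, (2.2) gives $I\pm S(v)\succeq0$. So $S(v)$ has norm at most $1/2$ on $\frac12M_i$. On the cell,
$$x^*(\theta_i+v)=A_i^{-1/2}\sum_{j\ge0}(-S(v))^jA_i^{-1/2}\,b(\theta_i+v).$$
Keep the terms with $j<k$, and use $A_i\succeq I$ and $|b|\le1$. ∎

### 3.2 Upper bound and total cost

**Theorem 3.3.** There is an orthonormal basis $B$ of bounded functions, depending only on $\Theta$ and $\kappa$, such that
$$\kappa_\varepsilon(f,B)\le C\,\mathcal V\log^d(1/\varepsilon)\qquad\text{for all }f\in\mathcal Q_\kappa,\ \varepsilon\le1/2.$$

*Proof.* Partition $\Theta$ into $N\le C\mathcal V$ measurable pieces, each contained in a cell. Orthonormalise the piecewise polynomials in order of degree. Those of degree at most $k$ span a space of dimension at most $N\binom{k+d}d$. Apply Lemma 3.2 with $k=\lceil\log_2(1/\varepsilon)\rceil+2$. ∎

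Recall that the Fekete points of degree $k$ in a cell maximise the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on the cell. Interpolation at these points therefore has Lebesgue constant at most $\binom{k+d}d$.

**Corollary 3.4.** For $f\in\mathcal Q_\kappa$ and $\varepsilon\le1/2$, the whole function $x^*$ can be computed to uniform accuracy $\varepsilon$ with $C\sqrt\kappa\,\mathcal V\log^{d+1}(1/\varepsilon)$ gradient evaluations.

*Proof.* Choose $k\le C\lambda$ with $(1+\binom{k+d}d)2^{1-k}\le\varepsilon/2$. At each Fekete point of each cell, Chebyshev iteration finds $x^*$ to accuracy $\varepsilon/(2\binom{k+d}d)$ in $C\sqrt\kappa\lambda$ steps. Interpolate these values. ∎

## 4. Lower Bounds

### 4.1 Reduction to scalar problems

The scalar problems with $b=1$ have optima $1/\ell$. We first show that a basis tailored to each problem is no real advantage. We then show that a space which approximates the functions $1/\ell$ must approximate many others.

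**Lemma 4.1.** Let $m=\underline\kappa_\varepsilon$ and $\varepsilon'=(m+1)\varepsilon$. There is a space $W\subset L^2(\Theta)$ of dimension $m$ such that $\operatorname{dist}(1/\ell,W)\le\kappa\varepsilon'$ for every admissible $\ell$ that equals $1$ somewhere in $\Theta$.

*Proof.* The set $\mathcal S=\{1/\ell:\ell\text{ affine},\ 1\le\ell\le\kappa\text{ on }\Theta\}$ is compact and spans an infinite-dimensional space. Choose $g_i=1/\ell_i\in\mathcal S$, $0\le i\le m$, with maximal Gram determinant.

Consider the problem with $A=\operatorname{diag}(\ell_i)$ and $b=(m+1)^{-1/2}(1,\dots,1)$. By the definition of $m$, some $m$-dimensional space $W_0$ satisfies $\sum_i\operatorname{dist}(g_i,W_0)^2\le(m+1)\varepsilon^2$. Choose a unit vector $a$ with $\sum a_ig_i\perp W_0$. Then $\|\sum a_ig_i\|\le\sqrt{m+1}\,\varepsilon$.

Some $|a_i|$ is at least $(m+1)^{-1/2}$. That $g_i$ is therefore within $\varepsilon'$ of the span $W$ of the others. By maximality, no element of $\mathcal S$ is further from $W$ than $g_i$ is.

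Finally, for $\ell$ as in the statement, (2.2) gives $(\min_\Theta\ell)/\ell\in\mathcal S$ and $\min_\Theta\ell\ge1/\kappa$. ∎

For the rest of this section, $W$ is this space, complexified where necessary. By Theorem 3.3, $m\le C\kappa^d\lambda^d$. For a polynomial $q$, let $\|q\|_1$ be the sum of the moduli of its coefficients.

**Lemma 4.2.** Suppose $\varepsilon'\le1$. Let $\theta\in\Theta$, and let $\xi+T\mathbb B\subset K_\theta$ for a matrix $T$. Put
$$\ell(\omega)=1+\xi\cdot(\omega-\theta),\qquad\psi(\omega)=T^T(\omega-\theta)/\ell(\omega).$$
Then $|\psi|\le1$ on $\Theta$. For $0<\eta<1$ and every polynomial $q$ of degree at most $k$,
$$\operatorname{dist}\big(q(\psi)/\ell,\,W\big)\le2\kappa\,(\varepsilon')^{1-\eta}\,(4d^2/\eta)^k\,\|q\|_1.$$

*Proof.* For $s\in\mathbb B$, the function $(1+s\cdot\psi)\ell$ is admissible and equals $1$ at $\theta$. This gives $|\psi|\le1$. On the unit polydisc of $\mathbb C^d$, define
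$$G(z)=\frac1{2\kappa}(I-P_W)\frac1{(1-z\cdot\psi/(2d))\,\ell}.$$
This function is holomorphic, and $\|G\|\le1$. At real points, $\|G\|\le\varepsilon'$ by Lemma 4.1.

In the unit half-disc, the arc has harmonic measure at most $2|z|$ at $z$. Apply the two-constants theorem in each variable in turn. With $\sigma=\eta/(2d)$, it gives
$$\|G(z)\|\le(\varepsilon')^{(1-2\sigma)^d}\le(\varepsilon')^{1-\eta}\qquad\text{when all }|z_j|\le\sigma.$$
The coefficient of $z^\gamma$ in $G$ is $(2\kappa)^{-1}(2d)^{-|\gamma|}\frac{|\gamma|!}{\gamma!}(I-P_W)(\psi^\gamma/\ell)$. Cauchy's estimate proves the claim for monomials, and summing proves it for $q$. ∎

### 4.2 Fixed Accuracy Analysis

**Theorem 4.3.** If $\varepsilon\le\kappa^{-C}$, then $\underline\kappa_\varepsilon\ge c\,\mathcal V\log^d(1/\varepsilon)$.

*Proof.* Take the cores of Lemma 3.1 for $E=\Theta$. In each core we construct $c\lambda^d$ functions that are concentrated there and lie close to $W$.

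*Charts.* By John's theorem there are $\xi_i,T_i$ with
$$\xi_i+T_i\mathbb B\subset K_{y_i}\subset\xi_i+dT_i\mathbb B.$$
Let $\ell_i,\psi_i$ be the corresponding functions of Lemma 4.2. In the coordinate $z=T_i^T(\omega-y_i)$ we have $\ell_i=1+s\cdot z$, and $|s|\le d$ because $0\in K_{y_i}$. In this coordinate $M_{y_i}$ lies between $\frac1{2d}\mathbb B$ and $\mathbb B$, and $z=\psi_i/(1-s\cdot\psi_i)$.

Put $\rho=c_0/(8d)$. If $|\psi_i|\le\rho$, then $|z|\le2\rho$, and so $\omega\in y_i+\frac{c_0}2M_{y_i}\subset Y_i$ by (3.1). The sets $U_i=\{|\psi_i|\le\rho\}$ are therefore disjoint subsets of $\Theta$, and $\psi_i$ maps $U_i$ bijectively onto $\rho\mathbb B$. On $U_i$ we have $\ell_i\le2$ and $d\omega\ge c\kappa^{-d}\,d\psi_i$.

*Test functions.* Expanding in Legendre polynomials on a cube inside $\frac\rho2\mathbb B$ shows that
$$\|q\|_1\le C_1^{j+1}\|q\|_{L^2(\frac\rho2\mathbb B)}\qquad\text{for }\deg q\le j,$$
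with $C_1=C_1(d)>1$. Fix $a\in(0,1]$ with $C_1^a\le e^{\rho^2/4}$. Given $k$, put $j=\lfloor ak\rfloor$ and consider
$$g_i=(1-|\psi_i|^2)^k\,q_i(\psi_i)/\ell_i,\qquad\deg q_i\le j.$$
Since $(1-|\psi_i|^2)^k\ge e^{-\rho^2k/2}$ when $|\psi_i|\le\rho/2$, we have
$$\|g_i\|_{L^2(U_i)}\ge c\kappa^{-d/2}e^{-3\rho^2k/4}\|q_i\|_1,\qquad |g_i|\le\kappa e^{-\rho^2k}\|q_i\|_1\ \text{ on }\Theta\setminus U_i.\tag{4.1}$$

The hypothesis on $\varepsilon$ gives $\varepsilon'\le\varepsilon^{1/2}$. Lemma 4.2 with $\eta=1/2$ then gives $\operatorname{dist}(g_i,W)\le2\kappa\varepsilon^{1/4}C^k\|q_i\|_1$. Choose $k=\lfloor c_1\lambda\rfloor$, with $c_1=c_1(d)$ so small that $\varepsilon^{1/4}C^k\le e^{-\rho^2k}$.

*Counting.* Suppose that $m<N\binom{j+d}d$. Then there are polynomials $q_i$ with $\max_i\|q_i\|_1=1$ such that $g=\sum_ig_i$ is orthogonal to $W$. Thus
$$\|g\|=\operatorname{dist}(g,W)\le2N\kappa e^{-\rho^2k}.$$
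Applying (4.1) on a set $U_i$ with $\|q_i\|_1=1$ gives
$$c\kappa^{-d/2}e^{-3\rho^2k/4}\le3N\kappa e^{-\rho^2k}.$$
As $N\le C\kappa^d$, this is false once $\lambda\ge C\log\kappa$. Hence $m\ge N\binom{j+d}d\ge c\mathcal V\lambda^d$. ∎

Some restriction on $\varepsilon$ is necessary. Since $|x^*|\le1$, a thin boundary layer can be ignored, and so $\overline\kappa_\varepsilon$ stays bounded as $\kappa\to\infty$ with $\varepsilon$ fixed.

### 4.3 High Accuracy Limit

In the limit $\varepsilon\to0$, the constant $c$ can be taken to be $1$.

**Theorem 4.4.** For every $\Theta$ and $\kappa$,
$$\liminf_{\varepsilon\to0}\frac{\underline\kappa_\varepsilon}{\log^d(1/\varepsilon)}\ge\mathcal V.$$

*Proof.* Fix $\chi\in C_c^\infty(\mathbb R^d)$ of unit $L^2$ norm, and define the wave packets
$$g_{\theta,\zeta}(\omega)=\lambda^{d/4}\chi\big(\sqrt\lambda(\omega-\theta)\big)\,e^{i\lambda\zeta\cdot(\omega-\theta)}.$$
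Extend the elements of $W$ by zero outside $\Theta$. Plancherel's theorem, summed over an orthonormal basis of $W$, gives
$$\frac m{\lambda^d}=\frac1{(2\pi)^d}\iint\|P_Wg_{\theta,\zeta}\|^2\,d\theta\,d\zeta.$$
By Fatou's lemma, it suffices to prove that $\operatorname{dist}(g_{\theta,\zeta},W)\to0$ for each fixed $\theta\in\operatorname{int}\Theta$ and $\zeta\in\operatorname{int}(D_\theta/\pi)$.

Write $\zeta=\tau(\xi_0-\xi_1)$ with $0<\tau<1/\pi$ and $\xi_0,\xi_1\in\operatorname{int}K_\theta$. For $0\le t\le1$, let $\xi_t=(1-t)\xi_0+t\xi_1$. Choose $\sigma>0$ with $\xi_t+\sigma\mathbb B\subset K_\theta$ for all $t$, and let $\ell_t,\psi_t$ be as in Lemma 4.2.

Put $k=\lceil\lambda^{2/3}\rceil$, and let $p$ be any polynomial of degree at most $k$ with $\|p\|_1\le e^{O(k)}$. The function $p(\psi_0)\ell_0^k$ is a polynomial of degree at most $k$ in $\omega$. Since $1/\ell_t=1-\xi_t\cdot\psi_t/\sigma$, dividing it by $\ell_t^k$ gives a polynomial in $\psi_t$ of degree at most $k$ and norm at most $e^{O(k)}$. Now $\varepsilon'=e^{-\lambda+o(\lambda)}$, and $\eta$ is arbitrary in Lemma 4.2. Therefore, uniformly in $t$,
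$$\operatorname{dist}\big(p(\psi_0)\ell_0^k/\ell_t^{k+1},\,W\big)\le e^{-\lambda+o(\lambda)}.\tag{4.2}$$

With $y=\tau\lambda$, Euler's beta integral gives
$$\int_0^1\frac{t^{iy}(1-t)^{k-1-iy}}{\ell_t^{k+1}}\,dt=\frac{\Gamma(1+iy)\Gamma(k-iy)}{k!}\cdot\frac{(\ell_0/\ell_1)^{iy}}{\ell_1\ell_0^k}.$$
The gamma factor has modulus at least
$$\frac{|\Gamma(1+iy)|^2}k=\frac{\pi y}{k\sinh\pi y}\ge\frac{e^{-\pi y}}k.$$
Integrating (4.2) therefore yields
$$\operatorname{dist}\big(p(\psi_0)\,\ell_1^{-1}(\ell_0/\ell_1)^{i\tau\lambda},\,W\big)\le e^{-(1-\pi\tau)\lambda+o(\lambda)}\to0.\tag{4.3}$$

It remains to choose $p$. Let $a=g_{\theta,\zeta}\,\ell_1(\ell_0/\ell_1)^{-i\tau\lambda}$. The function $\zeta\cdot(\omega-\theta)-\tau\log(\ell_0/\ell_1)$ has zero gradient at $\theta$, and $a$ is supported within $O(\lambda^{-1/2})$ of $\theta$. So the derivatives of $a$ of order $j$ are $O(\lambda^{d/4+j/2})$.

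The map $\psi_0$ is injective on $\Theta$ and is a diffeomorphism near $\theta$. The same bounds therefore hold for $a$ as a function of $\psi_0$, extended by zero to $[-1,1]^d$. Jackson's theorem gives a polynomial $p$ of degree at most $k$ with uniform error $O(\lambda^{d/4+j/2}k^{-j})$ on this cube. For $j=2d$ the error tends to zero.

This $p$ is $O(\lambda^{d/4})$ on the cube, so $\|p\|_1\le e^{O(k)}$. Now (4.3) gives $\operatorname{dist}(g_{\theta,\zeta},W)\to0$. ∎

## 5. The Leading Constant

We now show that Theorem 4.4 is sharp apart from a boundary layer. Let $\Theta^R$ be the set of points whose closed Hilbert ball of radius $R$ lies in $\Theta$. Let $\mathcal C$ be the convex hull of the functions $u^Tx^*$, over all $f\in\mathcal Q_\kappa$ and $|u|\le1$. Its elements are rational functions, bounded by $1$ on $\Theta$.

**Lemma 5.1.** For each $\eta\in(0,1)$ there are $R$ and $\Lambda_0$, depending only on $\eta$, with the following property. Let $\Lambda\ge\Lambda_0$, let $g\in\mathcal C$, and suppose that $S=\max_\Theta|g|\ge e^{-\Lambda}$. If $\theta\in\Theta^R$ and $h_\theta(v)\le1$, then $g$ is holomorphic near $\theta+iv$, and
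$$|g(\theta+iv)|\le S\exp\big((1+\eta)\Lambda h_\theta(v)/\pi\big).$$

*Proof.* Assume $v\ne0$. By (2.4), on the complex line $\theta+zv$,
$$x^*=(\alpha A_-+\beta e^wA_+)^{-1}(\alpha b_-+\beta e^wb_+).$$
Let $w=r+iy$ with $|r|\le R$ and $|y|<\pi$. The real point with coordinate $r$ lies in $\Theta$. So the Hermitian part of $e^{-iy/2}(\alpha A_-+\beta e^wA_+)$ is
$$\cos(y/2)(\alpha A_-+\beta e^rA_+)\succeq\cos(y/2)(\alpha+\beta e^r)I.$$
Also $|b_\pm|\le(\kappa+1)/(\kappa-1)\le3$. Hence the matrix is invertible, and $|g|\le3/\cos(y/2)$.

Fix $H\in(1,\pi)$ and consider the rectangle $|r|\le R$, $0\le y\le H$. The subharmonic function $\log(|g|/S)$ is at most $0$ on the bottom side. It is at most $\Lambda+\log(3/\cos(H/2))$ on the other three.

At a point with $|r|\le1$, the top side has harmonic measure at most $y/H$. By comparison with a half-strip, each vertical side has harmonic measure at most
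$$\frac2\pi\arctan\frac{\sin(\pi y/H)}{\sinh(\pi(R-1)/H)}\le\frac{2y}{H\sinh(R-1)}.$$
The point $z=i$ has $y>0$ and $|w|\le\alpha+\beta=h_\theta(v)\le1$. The claim follows on taking $H$ close to $\pi$, and then $R$ and $\Lambda_0$ large. ∎

**Theorem 5.2.** Let $\eta,R$ be as in Lemma 5.1, and let $E\subset\operatorname{int}\Theta^R$ be compact. Let $N'$ be the number of cells given by Lemma 3.1 for $\Theta\setminus E$. Then
$$\limsup_{\varepsilon\to0}\frac{\overline\kappa_\varepsilon}{\log^d(1/\varepsilon)}\le(1+\eta)^{5d}\,\mathcal V+2^dN'.$$

*Proof.* Put $\Lambda=\lambda+\sqrt\lambda$. We construct linear functionals whose vanishing forces $g\in\mathcal C$ to be small, and then convert them into a basis.

*The functionals.* Cover $E$ by cubes $Q$ of a fine grid, independent of $\varepsilon$. Let $Q'$ be the concentric dilate of $Q$ by $1+\eta$, and let $D_Q,h_Q$ be the values of $D_\theta,h_\theta$ at its centre. By (3.1), we can choose the grid so that $Q'\subset\Theta^R$ and
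$$(1+\eta)^{-1}D_Q\subset D_\omega\subset(1+\eta)D_Q\qquad\text{for }\omega\in Q'.$$
Fix $\chi_Q\in C_c^\infty(\operatorname{int}Q')$ equal to $1$ on $Q$. We take the following functionals of $g$:

- for each $Q$, the Fourier coefficients of $\chi_Qg$ on $Q'$ with frequency in $(1+\eta)^3\Lambda D_Q/\pi$;
- for each of the $N'$ cells, the values of $g$ at the Fekete points of degree $k=\lceil2\Lambda\rceil$.

The frequency sets are symmetric and $g$ is real, so each frequency accounts for one real functional. Counting lattice points, the total number $m$ satisfies
$$m\le\big((1+\eta)^{5d}\mathcal V+2^dN'+o(1)\big)\Lambda^d.$$

*Their kernel.* We claim that, for small $\varepsilon$, every $g\in\mathcal C$ annihilated by these functionals has $S=\max_\Theta|g|\le e^{-\Lambda}$. Suppose instead that $S>e^{-\Lambda}$.

On the $N'$ cells, Lemma 3.2 gives $|g|\le(1+\binom{k+d}d)2^{1-k}<S/2$.

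Next fix a cube $Q$ and a frequency $\xi$ that was not selected. Let $\nu>(1+\eta)^3\Lambda/\pi$ be its norm with respect to the unit ball $D_Q$. Choose $v$ with $h_Q(v)=1$ and $\xi\cdot v=\nu$, and put $u(\omega)=g(\omega)e^{-i\xi\cdot\omega}/S$. By Lemma 5.1,
$$|u(\omega-itv)|\le e^{-\eta\nu t/2}\qquad\text{for }\omega\in Q',\ 0\le t\le1/2.$$
Let $I(t)=\int\chi_Q(\omega)u(\omega-itv)\,d\omega$. Integration by parts gives
$$I^{(j)}(t)=\int\big((i\partial_v)^j\chi_Q\big)(\omega)\,u(\omega-itv)\,d\omega=O(e^{-\eta\nu t/2}).$$
Taylor expansion about $t=\nu^{-1/2}$ then shows that $I(0)=O(\nu^{-j/2})$ for every $j$, with constants independent of $g$, $\xi$ and $\varepsilon$.

The Fourier coefficients of $\chi_Qg/S$ thus have absolute sum $o(1)$, and $|g|<S/2$ on $Q$. The cubes and cells cover $\Theta$, so this is a contradiction.

*The basis.* Let $X$ be the span of $\mathcal C$, normed by the gauge of $\mathcal C$. Let $Z\subset X$ be the common kernel of the functionals. It is closed and has codimension at most $m$. By the claim, $\max_\Theta|g|\le e^{-\Lambda}\|g\|_X$ on $Z$.

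Lift an Auerbach basis of $X/Z$ to vectors of norm at most $2$. This gives a projection $P$ of rank at most $m$, with kernel $Z$ and norm at most $2m$. For $g\in\mathcal C$ and small $\varepsilon$,
$$\max_\Theta|g-Pg|\le(2m+1)e^{-\Lambda}\le\varepsilon/2.$$
Apply $P$ to each component of $x^*$. Since $u^Tx^*\in\mathcal C$ for every unit vector $u$, we obtain $|x^*-Px^*|\le\varepsilon/2$ on $\Theta$. Any orthonormal basis that begins with a basis of the range of $P$ therefore shows that $\overline\kappa_\varepsilon\le m$. ∎

For polytopes the boundary layer is negligible. The next lemma is a form of the flag formula of [15]. We prove it in the appendix to fix the normalisation.

**Lemma 5.3.** Let $\Theta$ be a polytope, and put
$$\gamma(\Theta)=\frac{\operatorname{Fl}(\Theta)}{(2\pi^2)^d(d!)^2}\binom{2d}d.$$
As $\kappa\to\infty$, we have $\mathcal V\sim\gamma(\Theta)\log^d\kappa$. For each fixed $a>0$, we also have $\mathcal V(\Theta\setminus(1-a\delta)\Theta)=o(\log^d\kappa)$.

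**Theorem 5.4.** For every polytope $\Theta$,
$$\lim_{\kappa\to\infty}\liminf_{\varepsilon\to0}\frac{\underline\kappa_\varepsilon}{(\log\kappa\,\log(1/\varepsilon))^d}=\lim_{\kappa\to\infty}\limsup_{\varepsilon\to0}\frac{\overline\kappa_\varepsilon}{(\log\kappa\,\log(1/\varepsilon))^d}=\gamma(\Theta).$$

*Proof.* Theorem 4.4 and Lemma 5.3 give the lower bound. For the upper bound, fix $\eta$ and $R$ as in Lemma 5.1. Put $a=2(d+1)e^R$ and, for large $\kappa$, $E=(1-a\delta)\Theta$.

For each linear $\varphi$ with $\max_\Theta\varphi=1$, the function $\ell_\varphi=1+(d+1)\delta-\varphi$ is admissible by (2.1). It is at least $a\delta/2$ on $(1-a\delta/2)\Theta$. Within Hilbert distance $R$ of this set it is therefore at least $(d+1)\delta$, which means that $\varphi\le1$. Hence $(1-a\delta/2)\Theta\subset\Theta^R$, and $E\subset\operatorname{int}\Theta^R$.

If $\theta_i\notin E$, then $\ell_\varphi(\theta_i)<(a+d+1)\delta$ for some $\varphi$. By (3.1), $\ell_\varphi<2a\delta$ on the core $Y_i$. So the cores lie in $\Theta\setminus(1-2a\delta)\Theta$, and Lemmas 3.1 and 5.3 give $N'=o(\log^d\kappa)$. Apply Theorem 5.2, let $\kappa\to\infty$, and then let $\eta\to0$. ∎

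## 6. Examples

### 6.1 Boxes and ellipsoids

A box has $2^dd!$ flags, so
$$\mathcal V\sim\frac1{d!}\binom{2d}d\Big(\frac{\log\kappa}{\pi^2}\Big)^d.$$
For $d=1$ this is the Zolotarev rate $2\log\kappa/\pi^2$.

For an ellipsoid, change coordinates so that $\Omega=\mathbb B$. Then $K_\theta$ is an ellipsoid of volume $\operatorname{vol}(\mathbb B)(1-|\theta|^2)^{-(d+1)/2}$, and for $d\ge2$,
$$\mathcal V=\frac{\operatorname{vol}\mathbb B}{\pi^{2d}}\int_{|\theta|\le\frac{\kappa-1}{\kappa+1}}\frac{d\theta}{(1-|\theta|^2)^{(d+1)/2}}\asymp\kappa^{(d-1)/2}.$$

These are the extreme growth rates. In our normalisation, Hilbert balls of radius $R$ in a fixed body have volume at least of order $R^d$ [14], and at most $e^{(d-1+o(1))R/2}$ [13]. By (2.1), after rescaling, $\mathcal V$ lies between the volumes of two such balls of radius $\log\kappa+O(1)$.

### 6.2 Comparison to polynomial bases

Let $\ell$ be affine with range $[1,\kappa]$ on $\Theta$, and put $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. By Chebyshev's formula, the uniform distance from $1/\ell$ to the polynomials of degree $k$ is $\frac{\kappa-1}{2\kappa}q^k$.

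Suppose that a polynomial of degree $k\le k'=\lceil\sqrt\kappa\lambda\rceil$ has $L^2$ error at most $\varepsilon$. Compare it with the best uniform approximation of degree $k'$, using Nikolskii's inequality $\max_\Theta|p|\le C(k')^d\|p\|$. This gives $q^k\le C(k')^d\varepsilon$, and so $k\ge c\sqrt\kappa\lambda$ when $\varepsilon\le\kappa^{-C}$.

A basis of polynomials in $\theta$ ordered by total degree thus needs $c\kappa^{d/2}\lambda^d$ terms on every body.

### 6.3 Reduced bases

The same bounds hold for the least dimension of a subspace of $\mathbb R^n$ within distance less than $\varepsilon$ of every $x^*(\theta)$, in the worst case over $\mathcal Q_\kappa$. Our upper bounds are uniform in $\theta$, so the coefficient vectors span such a subspace. Conversely, the coordinates of the projection onto such a subspace give a basis tailored to the problem.

The lower bounds use only the diagonal problems of Lemma 4.1. These are isometric, in the $H^1$ seminorm, to the diffusion problems $(au')'=0$, $u(0)=0$, $(au')(1)=1$, with $a=\ell_i(\theta)$ on equal subintervals. They therefore apply to the Kolmogorov widths of affine parametric elliptic equations.

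## 7. Conclusion

For affine quadratic problems, the two condition numbers are linked by a single geometric quantity, the Hilbert volume of the uncertainty set. It gives the optimal number of basis functions up to a constant for every convex body, and with the exact leading constant for polytopes. For ellipsoids the boundary layer carries a fixed fraction of the volume, and we have not determined the exact constant. The lower bounds apply to any class containing $\mathcal Q_\kappa$, but the upper bounds use the quadratic structure. Extending them to analytic objectives, such as the reweighted logistic loss of [7, 10], remains open.

## Appendix A. Geometric Proofs

*Proof of Lemma 3.1.* Choose a maximal family of points $\theta_i\in E$ for which the sets $\theta_i+\frac16M_i$ are disjoint. It is finite because $\operatorname{vol}M_i\ge\kappa^{-d}$.

For any $\theta\in E$, the set $\theta+\frac16M_\theta$ meets some $\theta_i+\frac16M_i$. Applying (3.1) at a common point gives $M_\theta\subset\frac75M_i$. So $\theta\in\theta_i+\frac12M_i$, and the cells cover $E$.

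Put $r=1/(1+(d+1)\delta)\ge1/(d+2)$. By (2.1), $r(\theta_i+M_i)\subset\Theta$. This set also lies in $\theta_i+(d+2)M_i$, because $\delta\theta_i\in M_i$ and $1-r\le(d+1)\delta$. Contracting it towards $\theta_i$ by the factor $1/(6(d+2))$ proves the third property.

The polar $M_\theta^\circ$ is the convex hull of $K_\theta\cup-K_\theta$, so $M_\theta^\circ\subset D_\theta\subset2M_\theta^\circ$. By John's theorem, $\operatorname{vol}D_\theta\cdot\operatorname{vol}M_\theta$ lies between $c$ and $C$. With (3.1), this gives $c\le\mathcal V(Y_i)\le\mathcal V(\Theta_i)\le C$. ∎

*Proof of Lemma 5.3.* Let $\tilde K_\theta,\tilde D_\theta$ be defined with $\Theta$ in place of $\Omega$, and put $J(s)=\int_{(1-s)\Theta}\operatorname{vol}\tilde D_\theta\,d\theta$. We show that
$$J(s)\sim\frac{\operatorname{Fl}(\Theta)}{(d!)^2}\binom{2d}d\log^d(1/s)\qquad\text{as }s\to0.\tag{A.1}$$

This suffices, because enlarging $\Omega$ shrinks $D_\theta$. Indeed, (2.1) and rescaling place $(2\pi^2)^d\mathcal V$ between two values $J(s)$ with $s\asymp1/\kappa$. They also bound the volume of the layer by a difference of two such values.

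To prove (A.1), subdivide $\Theta$ barycentrically. A flag $F_0\subset\dots\subset F_d=\Theta$, with centroids $p_0,\dots,p_d=0$, gives the simplex
$$\theta=p_0+\sum_{i=1}^du_i(p_i-p_{i-1}),\qquad1=u_0\ge u_1\ge\dots\ge u_d\ge0.$$
Use the coordinates $t_i=\log u_i$. The measure $\operatorname{vol}\tilde D_\theta\,d\theta$ keeps its form if gradients are taken with respect to $t$. The part of the simplex in $(1-s)\Theta$ is $\{u_d\ge s\}$, and it has $t$-volume $\log^d(1/s)/d!$.

The set $\tilde K_\theta$ is the convex hull of the vectors $\nabla\log\ell$, where $\ell$ runs over the affine functions defining the facets. For each such $\ell$, let $j$ be the least index with $\ell(p_j)>0$. Then $\ell(p_i)>0$ for all $i\ge j$, and so
$$\ell=\sum_{i\ge j}a_iu_i\asymp u_j,\qquad a_j>0.$$
Every $j\in\{0,\dots,d\}$ occurs, since each proper face, including the empty one, is the intersection of the facets that contain it.

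It follows that $\nabla_t\log\ell$ is bounded. As all the ratios $u_{i+1}/u_i$ tend to zero, it tends to the coordinate vector $e_j$, where $e_0=0$. So the density in the coordinates $t$ is bounded. Far from the walls $u_{i+1}=u_i$, it tends to $\operatorname{vol}(\Delta-\Delta)$ for the standard simplex $\Delta$. This volume is $\binom{2d}d/d!$, by the equality case of the Rogers–Shephard inequality.

The points within a bounded distance of the walls have $t$-volume $O(\log^{d-1}(1/s))$. Summing over the flags proves (A.1). ∎
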